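# Graph-Relational Federated Learning Under Poisoning: Dimension-Free Optimal Rates on Every Graph in Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—A client relation graph is believed to protect personalized federated learning from poisoning. However, the analysis offered for graph hypernetworks treats an attacked client as silent, and it does not say what the best defense can achieve. In this work, we determine the minimax risk against $m$ omniscient attackers on every weighted graph and in every model dimension. It is the attack-free risk, plus the cost of $2m$ silent clients, plus the cost of estimating $m$ extra scalars. The last two terms do not depend on the model dimension. We propose *Theriac*, which attains this rate in polynomial time, with $(2+\eta)m$ in place of $2m$ and a constant depending only on $\eta$. It needs only second moments and one round of communication. Further, we (1) determine the optimal risk of each individual client, including unseen ones, (2) nearly determine the risk of low-rank graph hypernetworks under Gaussian noise, and (3) extend the guarantee to smooth strongly convex losses.**

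***Index Terms*—Personalized federated learning, graph hypernetworks, Byzantine robustness, minimax risk, spectral profile.**

## I. Introduction

Road sensors, weather stations and mobile phones each collect too little data to train a good model alone, and they differ too much to share one model. They often come with a graph that records which of them are alike. Personalized federated learning can use this graph to pass information between related clients. The same links also pass along whatever a malicious client uploads. This raises a basic question: *How much robustness can a given client graph provide, and can a server obtain it efficiently?*

Lin, Lan, He and Li [1] took a first step with Panacea, which adds a client graph to the hypernetwork method pFedHN [2]. In a linear model, they express the risk under attack through the graph. They observe that the empty graph gives no protection, while the clique gives full protection.

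That analysis is noiseless, and it assumes that attacked clients send no gradient. A real attacker can do more. It can imitate a plausible neighborhood, and it can hide in the noise of honest updates. The second option matters most for large models. With $d$ parameters and noise level $\sigma$, an honest update has noise of length $\sigma\sqrt d$, so a shift of that length looks normal. Broad families of regularized methods lose a factor $d$ in squared error for this reason, even when all clients are identical [3].

This paper shows that the loss is avoidable on every graph. Let $B^2$ bound the variation of the models along the edges. Let $\lambda_K$ be the Laplacian eigenvalues, and let $\Lambda(s)$ be the smallest Dirichlet eigenvalue of a set of $s$ clients. Up to constants and an arbitrarily small slack in the number 2, the optimal total risk is

$$
\underbrace{\min_K\Big\{\sigma^2dK+\frac{B^2}{\lambda_{K+1}}\Big\}}_{\text{no attack}}
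+\underbrace{\frac{B^2}{\Lambda(2m)}}_{2m\text{ silent clients}}
+\underbrace{\sigma^2m}_{m\text{ extra scalars}} .
$$

We make four contributions. First, we prove this formula and attain it in polynomial time (Theorem III.1). Attackers may form a majority in some neighborhoods. Second, we show that the optimal risk of a single client, seen or unseen, is a fault-tolerant effective resistance (Theorem III.7). Third, we treat the low-rank hypernetwork of [1] under Gaussian noise, where the whole function $\Lambda$ enters the rate (Theorem III.8). Fourth, we handle general strongly convex losses (Theorem III.11).

## II. Related Work

*Robust personalization:* Duan and Wang [4] and Allouah et al. [5] study adversarial clients when the honest models surround one center. Tian, Li and Avella Medina [3] remove the dimension dependence of the contamination term in such settings. Their bounds assume sub-Gaussian gradients and are optimal up to logarithms over a broad regime. Toso et al. [6] consider a shared representation. None of these works uses a relation graph.

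*Learning on graphs:* Attack-free minimax rates for Laplacian-smooth signals appear in [7], and our first term is of this classical kind. Deleting a given number of labels so as to minimize Laplacian energy is NP-hard [8]. Effective resistance governs entrywise error in uncorrupted matrix estimation [9]. The function $\Lambda$ is the spectral profile of [10]. Approximating it within a constant factor would refute the small-set expansion hypothesis; see [11]. Our main algorithm never computes it.

*Nonparametric regression under poisoning:* The closest results concern scalar responses on Euclidean domains. Zhao and Wan [12] obtain rates for Lipschitz functions up to logarithms. Moradi et al. [13] give upper and lower bounds for a Sobolev class on an interval. We allow any graph and high-dimensional responses.

*High-dimensional robust statistics:* Robust mean estimation [14], [15] corresponds to a connected graph with $B=0$. There, breakdown point $1/2$ is efficiently attainable [16]. We borrow several ideas from this area:

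- resilience [17];
- the use of either a primal or a dual solution at each step [18];
- truncation and Gaussian rounding [19], [20];
- second-moment filtering [14] and robust gradient descent [21].

Efficient robust regression commonly assumes certifiably hypercontractive covariates [22], which Laplacian eigenvectors need not be. Our new ingredients replace that assumption. They are an inequality for *products* of smooth functions on a graph (Lemma III.5) and an aggregator that needs nothing more (Lemma III.4).

## III. Proposed Framework: Theriac

### A. Problem Formulation and Notations

There are $n$ clients, with models $\Theta=[\theta_1,\dots,\theta_n]\in\mathbb R^{d\times n}$. The graph has symmetric weights $\mathbf A_{ij}\ge0$. Its Laplacian $L$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$, and we set $\lambda_{n+1}=\infty$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\mathsf e_i$ for a standard basis vector. For a family $f=(f_i)$ of scalars, vectors or matrices, define the energy

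$$\mathcal E(f)=\sum_{i<j}\mathbf A_{ij}\|f_i-f_j\|^2 .$$

We assume $\mathcal E(\Theta)\le B^2$, where $B>0$. This quantifies the consistency assumption of [1], since $\Theta$ is fixed by neighborhood averaging exactly when $\mathcal E(\Theta)=0$.

Client $i$ prepares a local estimate $\theta_i+\xi_i$. The columns of $\Xi=[\xi_1,\dots,\xi_n]$ are independent and centered, with covariance at most $\sigma^2I$. An adversary, who sees everything and may randomize, replaces the reports in a set $S$ of size at most $m$, where $m\ge1$. The server receives $Y=[y_1,\dots,y_n]$. It knows the graph, $B$, $\sigma$ and $m$. The minimax risk is

$$\mathfrak R=\inf_{\hat\Theta}\ \sup\ \mathbb E\|\hat\Theta-\Theta\|^2,$$

where the supremum is over models, noise laws and adversaries. As in [1], attacked clients count toward the risk. Dividing by $n$ gives the average used there.

For $s\ge1$ and $1\le k\le d$, put $D_K=\min(k,K)\max(K,d)$ and

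$$
\Lambda(s)=\min_{\substack{f\in\mathbb R^n\setminus\{0\}\\|\mathrm{supp}f|\le s}}\frac{\mathcal E(f)}{\|f\|^2},\qquad
R_k=\min_{1\le K\le n}\Big\{\sigma^2D_K+\frac{B^2}{\lambda_{K+1}}\Big\}. \tag{1}
$$

For $k=d$ we have $D_K=dK$. We read $B^2/0$ as $\infty$. Fix $\eta\in(0,1]$. The symbol $\lesssim$ hides a universal constant, and $\lesssim_\eta$ hides a polynomial in $1/\eta$. Polynomial time allows eigendecompositions, convex programs of polynomial size, and a logarithmic dependence on the magnitude of the reports.

### B. Our Framework

*Pipeline overview:* Theriac consists of a spectral hypernetwork, a robust aggregator that fits it, and a selection step that chooses its width.

*Spectral hypernetwork:* Let the rows of $U=[u_1,\dots,u_n]\in\mathbb R^{K\times n}$ be the first $K$ orthonormal eigenvectors of $L$. A matrix $W\in\mathbb R^{d\times K}$ generates the model $Wu_i$ for client $i$. The target weights are $\beta=\Theta U^\top$. The remainder $\Theta^\perp=\Theta-\beta U$ satisfies $\Theta^\perp U^\top=0$, and its norm $\omega$ satisfies $\omega^2\le B^2/\lambda_{K+1}$.

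*Robust aggregator:* We describe the aggregator abstractly, because it will be reused. On a Euclidean space $\mathbb H$, we are given operators $Q_i\succeq0$ with $\sum_iQ_i=I$, and inputs $b_i$ with

$$b_i=Q_i\beta+e_i\qquad(i\notin S).$$

The errors $e_i$ are defined for all $i$. For the spectral hypernetwork, $\mathbb H=\mathbb R^{d\times K}$ and

$$Q_iW=Wu_iu_i^\top,\qquad b_i=y_iu_i^\top,\qquad e_i=(\xi_i+\theta_i^\perp)u_i^\top. \tag{2}$$

For $z\in\mathbb H^n$, we measure the joint influence of about $m$ clients by the norm

$$\Phi(z)=\max\Big\{\sum_it_i\|Fz_i\|:\ \|F\|\le1,\ t\in[0,1]^n,\ \sum_it_i^2\le m\Big\},$$

where $F$ ranges over linear maps on $\mathbb H$. Let $\mathcal W_m=\{w\in[0,1]^n:\sum_i(1-w_i)\le m\}$, and write $wz=(w_iz_i)_i$.

At a point $c$, the residuals are $z_i=b_i-Q_ic$. The aggregator finds $w\in\mathcal W_m$, a feasible pair $(F,t)$ and a number $\psi$ such that

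$$\Phi(wz)\le\psi\le2\min_{w'\in\mathcal W_m}\sum_iw_i't_i\|Fz_i\|. \tag{3}$$

The sum on the right is linear in $w'$. It is concave in $(F^\top F,(t_i^2)_i)$, because each term is a geometric mean of linear functions. So (3) asks for an approximate saddle point of a convex–concave problem, which exists and can be found in polynomial time. Define

$$\bar z=\sum_iw_iz_i,\qquad \mathrm{sc}(c)=\|\bar z\|+\psi,\qquad\gamma=\frac{\eta^2}{6000},\qquad\delta=\frac{\gamma\eta}{40}.$$

**Algorithm 1:** Robust aggregation.

**Require:** $(Q_i,b_i)_i$, $m$, $\eta$, and a tolerance $\varepsilon$.
**Ensure:** A list of candidates with scores.

```
c = 0;  T = ⌈2 δ⁻² log(2 + 7 sc(0)/(ηε))⌉
for j = 0, ..., T do
  solve (3) at c; record c and sc(c)
  if ψ ≤ η‖z̄‖/30 then
    c = c + z̄
  else
    g = sum of Q_i Fᵀ F z_i / ‖F z_i‖ over all i with ‖F z_i‖ > γψ/m
    c = c + γψ g
  end if
end for
```

*Selection:* Let $K_0$ attain $R_d$. For each $K\le K_0$, run Algorithm 1 on (2) with $\varepsilon=\sigma$. Pad every candidate with zero columns to width $K_0$, and project it onto the convex set $\{W:\mathcal E(WU)\le B^2\}$. Score the results at width $K_0$. Output $\hat\Theta=cU$ for the candidate $c$ with the smallest score.

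*Communication cost:* Each client uploads one vector in $\mathbb R^d$ and downloads one.

### C. Theoretical Analysis

*Robustness:* Our main result is the following.

**Theorem III.1:** For every weighted graph and all $d,m,B,\sigma$,

$$R_d+\sigma^2m+\frac{B^2}{\Lambda(2m)}\ \lesssim\ \mathfrak R\ \lesssim_\eta\ R_d+\sigma^2m+\frac{B^2}{\Lambda((2+\eta)m)}.$$

Theriac attains the upper bound in polynomial time.

The proof uses three elementary properties and five lemmas. In the properties, $\|F\|\le1$.

*Property III.1 (Small sets):* For $p\in[0,1]^n$,
$$\sum_ip_i\|Fz_i\|\le\max\Big\{1,\sqrt{\textstyle\sum_ip_i/m}\Big\}\,\Phi(z).$$
This follows by rescaling $p$ to a feasible $t$. Taking $F$ of rank one gives the same bound for $\sum_ip_i|\langle a,z_i\rangle|$ when $\|a\|=1$, and hence for $\|\sum_ip_iz_i\|$.

*Property III.2 (Tails):* If $\tau\ge\Phi(z)/m$, then $\sum_i(\|Fz_i\|-\tau)_+\le\Phi(z)$. Indeed, fewer than $m$ terms are positive by Property III.1.

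*Property III.3 (Total mass):* $\sum_i\|FQ_ih\|\le\|h\|$. This is Cauchy–Schwarz applied to $\sum_i\|FQ_i^{1/2}\|\,\|Q_i^{1/2}h\|$.

**Lemma III.2:** Let $e_i$ be independent and centered. Suppose that $\sum_i\mathbb E\langle a,e_i\rangle^2\le V_1$ for all unit $a$, and that $\sum_i\mathbb E\|e_i\|^2\le V_2$. Then $\mathbb E\,\Phi(e)^2\lesssim mV_1+V_2$.

*Proof of Lemma III.2:* For a standard Gaussian $\zeta$, we have $\|Fe_i\|=\sqrt{\pi/2}\,\mathbb E_\zeta|\langle F^\top\zeta,e_i\rangle|$ and $\mathbb E\|F^\top\zeta\|\le1$. Let $H(x)=\max_{0\le t\le1}(t|x|-\tau t^2/2)$. Then

$$\sqrt{2/\pi}\,\Phi(e)\le\sup_{\|a\|=1,\,t}\sum_it_i|\langle a,e_i\rangle|\le\frac{\tau m}2+\sup_{\|a\|=1}\sum_iH(\langle a,e_i\rangle).$$

Since $H(x)\le x^2/(2\tau)$, the last sum has mean at most $V_1/(2\tau)$ for each $a$. The function $H$ is 1-Lipschitz and vanishes at zero. By symmetrization and the contraction principle [23, Thm. 4.12], the supremum of the centered sums has second moment at most $16\,\mathbb E\|\sum_i\epsilon_ie_i\|^2\le16V_2$, where $\epsilon_i$ are independent signs. Take $\tau=\sqrt{V_1/m}$. □

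From now on, let $h=\beta-c$ and $\phi=\Phi(e)+\|\sum_ie_i\|$. Let $M=\lceil(2+\eta)m\rceil\le3m$, and assume $M\le n$. For $x\in\mathbb R^n_+$ with $M$th largest entry $x_{(M)}$, define

$$\mathrm{ex}(x)=\sum_i(x_i-x_{(M)})_+.$$

We call $(Q_i)$ *flat* if $\mathrm{ex}\big((\|FQ_ih\|)_i\big)\le\delta\|F\|\|h\|$ for all $F$ and $h$. The next lemma does not require flatness.

**Lemma III.3:** We have $\mathrm{sc}(c)\le5\|h\|+6\phi$. Moreover, for every unit $a$, with $x_i=|\langle a,Q_ih\rangle|$,

$$|\langle a,\bar z-h\rangle|\le\frac6\eta(\psi+\phi)+\mathrm{ex}(x). \tag{4}$$

*Proof of Lemma III.3:* Let $\bar w_i=w_i1_{i\notin S}$, so that $\sum_i(1-\bar w_i)\le2m$. Then

$$\bar z=\sum_{i\in S}w_iz_i+\sum_i\bar w_ie_i+\sum_i\bar w_iQ_ih.$$

The first two terms have norms at most $\psi$ and $2\phi$, by Property III.1. The third has norm at most $\|h\|$. Taking $w'=1_{S^c}$ in (3) and using Property III.3 gives $\psi\le2(\|h\|+\phi)$. This proves the bound on the score.

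In direction $a$, the third term differs from $h$ by at most
$$\sum_i(1-\bar w_i)x_i\le2m\,x_{(M)}+\mathrm{ex}(x).$$
Let $\mathcal T$ index the $M$ largest entries of $x$. Its $\bar w$-weight is at least $M-2m\ge\eta m$. Outside $S$ we have $Q_ih=z_i-e_i$. Property III.1 therefore gives

$$\eta m\,x_{(M)}\le\sum_{i\in\mathcal T}\bar w_ix_i\le\sqrt3\,(\psi+\phi).$$

Adding the bounds gives (4). □

**Lemma III.4:** If $(Q_i)$ is flat, some candidate of Algorithm 1 satisfies $\|h\|\le\phi/\delta+\varepsilon$.

*Proof of Lemma III.4:* We may assume $\phi\le\delta\|h\|$ at every candidate. Then (4) and flatness give

$$\|\bar z-h\|\le6\psi/\eta+\|h\|/100. \tag{5}$$

In particular, the initial error is at most $7\,\mathrm{sc}(0)/\eta$. By the choice of $T$, it suffices to show that each step multiplies $\|h\|^2$ by at most $1-\delta^2$.

If $\psi\le\eta\|\bar z\|/30$, then (5) gives $\|\bar z-h\|\le\|\bar z\|/5+\|h\|/100$. Hence $\|\bar z-h\|\le\|h\|/2$.

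Otherwise, (5) gives $\|h\|\le40\psi/\eta$, so $\delta\|h\|\le\gamma\psi$. Put $x_i=\|FQ_ih\|$ and $q=x_{(M)}$. Both $\phi$ and $\mathrm{ex}(x)$ are at most $\gamma\psi$. Using (3) with $w'=1_{S^c}$, and then Property III.3,

$$\frac\psi2\le\phi+\mathrm{ex}(x)+\sum_it_i\min(x_i,q)\le2\gamma\psi+\sqrt{mq\|h\|}.$$

Thus $mq\ge\psi^2/(16\|h\|)\ge\eta\psi/640$.

Let $\tau=\gamma\psi/m$ and $\chi(u)=(\|u\|-\tau)_+$. Then $\langle g,h\rangle=\sum_i\langle s_i,FQ_ih\rangle$, where $s_i$ is a subgradient of $\chi$ at $Fz_i$ and $\|s_i\|\le1$. For $i\notin S$, convexity and the triangle inequality give

$$\langle s_i,FQ_ih\rangle\ge\chi(Fz_i)-\chi(Fe_i)\ge(x_i-2\tau)_+-2\chi(Fe_i).$$

At least $M-m$ honest clients have $x_i\ge q$. By Property III.2, the honest terms therefore sum to at least $(1+\eta)mq-4m\tau-2\phi$. The attacked terms sum to at least $-mq-\mathrm{ex}(x)$. Consequently,

$$\langle g,h\rangle\ge\eta mq-7\gamma\psi\ge\gamma\psi.$$

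Property III.3 gives $\|g\|\le1$. Hence $\|h-\gamma\psi g\|^2\le\|h\|^2-\gamma^2\psi^2\le(1-\delta^2)\|h\|^2$. □

The graph enters through the next lemma. It says that a product of two smooth fields cannot have a tall peak on fewer than $M$ clients, whatever their dimensions.

**Lemma III.5:** Suppose $\Lambda=\Lambda((2+\eta)m)>0$. Let matrices $F_i$ and vectors $h_i$ satisfy $\sum_i\|F_i\|^2=\sum_i\|h_i\|^2=1$, and let both families have energy at most $\lambda$. Then $x_i=\|F_ih_i\|$ satisfies $\mathrm{ex}(x)\le3\sqrt{\lambda/\Lambda}$.

*Proof of Lemma III.5:* For a pair $\zeta=(F,h)$, put $X(\zeta)=\|Fh\|$. Then $X(\zeta)\le\|\zeta\|^2/2$, and the local Lipschitz constant of $X$ at $\zeta$ is at most $\|\zeta\|$. Define

$$f(\zeta)=\frac{(X(\zeta)-x_{(M)})_+}{\|\zeta\|},\qquad f(0)=0.$$

This function is continuous. Away from zero, its local Lipschitz constant is at most $1+1/2$. So it is $3/2$-Lipschitz.

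Let $\zeta_i=(F_i,h_i)$ and $f_i=f(\zeta_i)$. The vector $(f_i)$ has energy at most $9\lambda/2$ and at most $M-1<(2+\eta)m$ nonzero entries. Thus $\sum_if_i^2\le9\lambda/(2\Lambda)$. Finally, $\mathrm{ex}(x)=\sum_if_i\|\zeta_i\|$ and $\sum_i\|\zeta_i\|^2=2$, so Cauchy–Schwarz finishes the proof. □

**Lemma III.6:** Let $(\Theta,Y)$ and $(\Theta',Y')$ be coupled, each distributed as a mixture of admissible attack-free instances. Let $\mathcal A$ be the event that $Y$ and $Y'$ differ in at most $2m$ columns. Then
$$\mathfrak R\ge\tfrac14\,\mathbb E\big[\|\Theta-\Theta'\|^21_{\mathcal A}\big].$$
The same holds for the loss at one client, and for any subclass of instances.

*Proof of Lemma III.6:* On $\mathcal A$, swapping half of the differing columns gives a matrix within $m$ replacements of both $Y$ and $Y'$. In either instance, the adversary can sample the other instance from the coupling and present this matrix. The two squared errors then sum to at least $\|\Theta-\Theta'\|^2/2$. □

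We use two couplings.

**(a) Posterior coupling.** Fix a prior and a set $S$ of at most $2m$ clients. Draw the two instances independently, conditionally on common reports outside $S$. The lemma shows that the minimax risk is at least half the Bayes risk when $S$ is silent.

**(b) Two-point coupling.** Take $\Theta=0$ and $\Theta'=\mathsf e_1f^\top$, where $\mathcal E(f)\le B^2$. Let $y_i=0$. Independently over $i$, let $y_i'=\mathsf e_1f_i/p_i$ with probability $p_i=f_i^2/(f_i^2+\sigma^2)$, and $y_i'=0$ otherwise. This has the correct mean and variance at most $\sigma^2$. The $i$th reports differ with probability at most $f_i^2/\sigma^2$. If the noise must be Gaussian, a maximal coupling makes them differ with probability at most $|f_i|/\sigma$.

We also use the standard fact that a uniform sign $\pm a$, observed in Gaussian noise at signal-to-noise ratio at most 2, has Bayes risk $\gtrsim a^2$.

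*Proof of the upper bound in Theorem III.1:* We may assume $\Lambda=\Lambda((2+\eta)m)>0$, which implies $M\le n$.

Fix a width $K$. Given $F$, define $F_iy=F(yu_i^\top)$. Then $F_i=\sum_jU_{ji}F^{(j)}$, where $F^{(j)}y=F(y\mathsf e_j^\top)$. Hence $\sum_i\|F_i\|^2=\|F\|^2$, and $(F_i)$ has energy at most $\lambda_K\|F\|^2$. Likewise, $\sum_i\|hu_i\|^2=\|h\|^2$ and $\mathcal E(hU)\le\lambda_K\|h\|^2$. Since $FQ_ih=F_i(hu_i)$, Lemma III.5 shows that (2) is flat whenever $9\lambda_K\le\delta^2\Lambda$.

For any vectors $r_i$, Cauchy–Schwarz gives

$$\Phi\big((r_iu_i^\top)_i\big)\le\max_t\Big(\sum_it_i^2\|r_i\|^2\Big)^{1/2}. \tag{6}$$

Apply (6) to $\theta_i^\perp$. Apply Lemma III.2 to $\xi_iu_i^\top$, with $V_1=\sigma^2$ and $V_2=\sigma^2dK$. The value $\phi_K$ of $\phi$ at width $K$ then satisfies

$$\mathbb E\phi_K^2\lesssim\sigma^2(m+dK)+B^2/\lambda_{K+1}. \tag{7}$$

Let $K_1$ be the largest $K\le K_0$ with $9\lambda_K\le\delta^2\Lambda$. Then
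$$B^2/\lambda_{K_1+1}\le R_d+9B^2/(\delta^2\Lambda).$$
Let $\beta$ be the target at width $K_0$. It lies in the set onto which candidates are projected. By Lemma III.4, some projected candidate is within

$$\Delta=\phi_{K_1}/\delta+\sigma+B/\sqrt{\lambda_{K_1+1}}$$

of $\beta$. By Lemma III.3, the selected candidate $c$ has $\mathrm{sc}(c)\le5\Delta+6\phi_{K_0}$.

Its error $h$ satisfies $\mathcal E(hU)\le4B^2$. If $h\ne0$, take $a=h/\|h\|$ in (4), so that $x_i=\|h\|\|au_i\|^2$. Lemma III.5, applied to $(au_i)^\top$ and $au_i$ with $\lambda=4B^2/\|h\|^2$, gives $\mathrm{ex}(x)\le6B/\sqrt\Lambda$. Therefore

$$\|h\|\le\frac6\eta\big(\mathrm{sc}(c)+\phi_{K_0}\big)+\frac{6B}{\sqrt\Lambda}.$$

Finally, $\|\hat\Theta-\Theta\|^2\le\|h\|^2+B^2/\lambda_{K_0+1}$. Taking expectations and using (7) proves the bound. □

*Proof of the lower bound in Theorem III.1:* We prove that the risk is $\gtrsim R_k$ for any $k\le d$, using only Gaussian noise and models of rank at most $k$.

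Let $K$ be the least index with $\sigma^2D_K\ge R_k/2$. By minimality, $\lambda_KR_k/2\le B^2$. Set $a^2=R_k/(2D_K)\le\sigma^2$. Fill $D_K$ entries of $W\in\mathbb R^{d\times K}$ with independent signs $\pm a$, and set the others to zero. Use the first $\min(k,K)$ columns if $K\le d$, and the first $k$ rows otherwise. Then $\Theta=WU$ has rank at most $k$ and energy at most $B^2$. The sufficient statistic $YU^\top$ equals $W$ plus independent $\mathcal N(0,\sigma^2)$ entries. So the Bayes risk is $\gtrsim a^2D_K=R_k/2$.

Next, use coupling (b) with a rescaled minimizer for $\Lambda(2m)$. It gives $\mathfrak R\ge B^2/(4\Lambda(2m))$, also under Gaussian noise.

Finally, use (b) with $f_i=\sigma\sqrt{m/n}$ for all $i$. The expected number of differing reports is at most $m$. Markov's inequality gives $\Pr(\mathcal A)\ge1/2$, so $\mathfrak R\ge\sigma^2m/8$. □

*Individual and unseen clients:* Total risk can be dominated by one poorly connected region, so we now consider each client separately. Client $i$ may have its own noise level $\sigma_i\in(0,\infty]$. The value $\sigma_i=\infty$ denotes an unseen client, which sends nothing. Let $\mathfrak R_v$ be the minimax value of $\mathbb E\|\hat\theta_v-\theta_v\|^2$, and define

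$$\rho_v(s)=\max_{|S|\le s}\ \sup\Big\{f_v^2:\ \frac{\mathcal E(f)}{B^2}+\sum_{i\notin S}\frac{f_i^2}{(d+m)\sigma_i^2}\le1\Big\}.$$

This has an electrical meaning. Give each edge conductance $\mathbf A_{ij}/B^2$, and connect client $i$ to ground through a resistance $(d+m)\sigma_i^2$. Then $\rho_v(s)$ is the resistance from $v$ to ground after the worst $s$ ground wires are cut.

**Theorem III.7:** For every graph, every noise profile and every client $v$,

$$\rho_v((2-\eta)m)\ \lesssim_\eta\ \mathfrak R_v\ \lesssim_\eta\ \rho_v((2+\eta)m).$$

One polynomial-time algorithm attains the upper bound for all clients.

*Proof of the upper bound in Theorem III.7:* Treat each $v$ separately, and keep only its connected component. Assume $r=\rho_v((2+\eta)m)<\infty$. Let
$$\mathcal X=\{x\ge0:\ x_v=0,\ \mathcal E(x)\le B^2\}.$$
Let $\mathcal P$ be the set of probability vectors $p$ on reporting clients with $p_i\le1/M$ and $(d+m)\sum_ip_i^2\sigma_i^2\le2r$.

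Fix $x\in\mathcal X$. Put $f=(2\sqrt r-x)_+$ and $\mathcal T=\mathrm{supp}f$. Let $S$ consist of the $M-1$ least noisy members of $\mathcal T$, or all of $\mathcal T$ if there are fewer. Put $Z=\sum_{i\in\mathcal T\setminus S}\sigma_i^{-2}$. The definition of $r$ gives

$$4r=f_v^2\le r\Big(1+\frac{4rZ}{d+m}\Big),\qquad\text{so}\qquad Z\ge\frac{3(d+m)}{4r}.$$

On $\mathcal T$, take $p_i$ proportional to $\min\{\sigma_i^{-2},\max_{j\in\mathcal T\setminus S}\sigma_j^{-2}\}$. Its largest value occurs at least $M$ times, and $\sum_ip_i^2\sigma_i^2\le1/Z$. Thus $p\in\mathcal P$ and $\langle p,x\rangle\le2\sqrt r$.

Both $\mathcal X$ and $\mathcal P$ are compact and convex. By the minimax theorem, one $p\in\mathcal P$ works for all $x\in\mathcal X$. Since taking absolute values cannot increase energy,
$$\max_{x\in\mathcal X}\langle p,x\rangle^2=B^2(p-\mathsf e_v)^\top L^\dagger(p-\mathsf e_v).$$
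A convex quadratic program therefore finds a probability vector with $p_i\le1/M$ and

$$J(p):=\max_{x\in\mathcal X}\langle p,x\rangle^2+(d+m)\sum_ip_i^2\sigma_i^2\le6r.$$

We next make the weights flat for the parameter $\eta/2$. Write $M'$ and $\delta'$ for its constants. Set
$$\alpha=\frac{\eta\delta'}{18m},\qquad Z'=\sum_i\min(p_i,\alpha),\qquad p_i'=\frac{\min(p_i,\alpha)}{Z'}.$$
Since $\min(p_i,\alpha)\ge\alpha Mp_i$, we have $Z'\ge\alpha M$ and $p_i'\lesssim_\eta p_i$. If at least $M'$ entries of $p$ reach $\alpha$, then $\mathrm{ex}(p')=0$. Otherwise, those entries have mass at most $(2+\eta/2)/(2+\eta)\le1-\eta/6$. In that case $Z'\ge\eta/6$, and $\mathrm{ex}(p')\le3m\alpha/Z'\le\delta'$.

Hence $Q_i=p_i'I$ is flat on $\mathbb R^d$. Run Algorithm 1 with parameter $\eta/2$, inputs $b_i=p_i'y_i$ and $\varepsilon=\sqrt{J(p)}$. Here $\beta=\theta_v$ and $e_i=p_i'(\xi_i+\theta_i-\theta_v)$. The vector $(\|\theta_i-\theta_v\|)_i$ belongs to $\mathcal X$. Together with Lemma III.2, this gives $\mathbb E\phi^2\lesssim_\eta J(p)$.

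Output the candidate of least score. By Lemmas III.3 and III.4, its score is $\lesssim_\eta\phi+\varepsilon$. By (4) and flatness, so is its error. □

*Proof of the lower bound in Theorem III.7:* Let $S$ and $f$ be feasible for $\rho_v((2-\eta)m)$.

If $m\ge d$, use coupling (b) with $\sqrt\eta f/2$ and the individual noise levels. The expected number of differences outside $S$ is at most $\eta(d+m)/4\le\eta m/2$. So $\Pr(\mathcal A)\ge1/2$ and $\mathfrak R_v\ge\eta f_v^2/32$.

If $m<d$, take Gaussian noise and $\Theta=\zeta f^\top$, with $\zeta$ uniform on $\{\pm d^{-1/2}\}^d$. The reports outside $S$ observe each sign at signal-to-noise ratio at most $(d+m)/d\le2$. Coupling (a) gives $\mathfrak R_v\gtrsim f_v^2$. □

*Low-rank graph hypernetworks:* The linear model of [1] generates $\Theta=WVG$ with latent dimension $k$, so $\mathrm{rank}\,\Theta\le k$. Let $\mathfrak R^{(k)}$ be the minimax risk under this extra constraint, with $\xi_i\sim\mathcal N(0,\sigma^2I)$ and with $W$ and $V$ unknown. Put $\ell=\log(end)$, and let

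$$\Pi(s_0)=\min_{s\in\mathbb N,\ s\ge s_0}\Big\{\frac{\sigma^2m^2}s+\frac{B^2}{\Lambda(s)}\Big\}.$$

**Theorem III.8:** For every graph and every $k\le d$,

$$R_k+\Pi(2m)\ \lesssim\ \mathfrak R^{(k)}\ \lesssim\ \ell^2\big[R_k+\Pi(3000m)\big].$$

The upper bound is attained in polynomial time.

The idea is to reconstruct the statistic $(\Theta+\Xi)U^\top$ that the server would have computed without an attack. This can be done with error far below the noise $\sigma^2dK$ in that statistic. Let $\nu=\nu_K=\max_i\|u_i\|^2$ and $J=\sigma^2(d+\ell)+B^2/\lambda_{K+1}$.

**Lemma III.9:** Suppose $m\nu\le1/320$. Starting from $c=0$, repeat the update $c\leftarrow c+\sum_iw_iz_i$, where $w\in\mathcal W_{2m}$ minimizes $\|\sum_iw_iz_i\otimes z_i\|_{\rm op}$. After $\lceil\log_2(2+\|Y\|^2/\sigma^2)\rceil$ steps, the result $\hat W$ satisfies

$$\mathbb E\|\hat W-(\Theta+\Xi)U^\top\|^2\lesssim\ell\,(\sigma^2m^2\nu+J).$$

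*Proof of Lemma III.9:* At most $m$ clients have $\|\theta_i^\perp\|^2>\omega^2/m$. Put $r_i=0$ for them and $r_i=\theta_i^\perp$ for the others. Add these clients to $S$ to obtain $S'$, of size at most $2m$. Redefine $e_i=(\xi_i+r_i)u_i^\top$, and set
$$z_i^\circ=Q_ih+e_i,\qquad\beta^\circ=\beta+\sum_ie_i.$$
Then $z_i=z_i^\circ$ outside $S'$, and $\sum_iz_i^\circ=\beta^\circ-c$. Also, $\beta^\circ$ is within $\omega$ of $(\Theta+\Xi)U^\top$. Define

$$\Gamma=\Big\|\sum_ie_i\otimes e_i-\sigma^2I\Big\|_{\rm op}+\max_{|\mathcal T|\le4m}\Big\|\sum_{i\in\mathcal T}e_i\otimes e_i\Big\|_{\rm op}.$$

Let $q=\max_i\|hu_i\|$ and $\Gamma'=2\Gamma+2q^2+2\sigma q$. For unit $a$, we have $\sum_i\langle a,Q_ih\rangle^2\le q^2$. Hence, for all $p\in[0,1]^n$ with $\sum_ip_i\le4m$,

$$\Big|\sum_i\langle a,z_i^\circ\rangle^2-\sigma^2\Big|\le\Gamma',\qquad\sum_ip_i\langle a,z_i^\circ\rangle^2\le\Gamma'. \tag{8}$$

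The indicator of the complement of $S'$ is feasible, so $\sum_iw_i\langle a,z_i\rangle^2\le\sigma^2+\Gamma'$. By (8), the clients outside $S'$ contribute at least $\sigma^2-2\Gamma'$ to this sum. So those in $S'$ contribute at most $3\Gamma'$. The next iterate $c^+$ satisfies

$$c^+-\beta^\circ=\sum_{i\in S'}w_iz_i-\sum_i(1-w_i1_{i\notin S'})z_i^\circ .$$

Cauchy–Schwarz gives $\|c^+-\beta^\circ\|^2\le(\sqrt6+2)^2m\Gamma'\le20m\Gamma'$.

Put $\Delta=\|c-\beta^\circ\|$ and $Z=\omega+\nu^{-1/2}\max_i\|\Xi U^\top u_i\|$. Then $q\le\sqrt\nu(\Delta+Z)$. Since $m\nu\le1/320$, there is a universal $C$ such that

$$20m\Gamma'\le\Delta^2/2+C\Omega,\qquad\Omega:=m\Gamma+Z^2+\sigma^2m^2\nu. \tag{9}$$

At $c=0$ we have $\beta^\circ=\sum_{i\notin S'}y_iu_i^\top+\sum_{i\in S'}z_i^\circ$. By (8), $\Delta^2\le2\|Y\|^2+4m\Gamma'$, and then (9) gives $\Delta^2\lesssim\|Y\|^2+\Omega$. Iterating (9) yields $\|\hat W-\beta^\circ\|^2\lesssim\sigma^2+\Omega$.

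It remains to bound $\mathbb E\Omega$. Gaussian norm bounds [25] and a union bound give

$$\mathbb EZ^2\lesssim J,\qquad\mu:=\mathbb E\max_i\|e_i\|^2\lesssim\nu J,\qquad\mathbb E\max_{|\mathcal T|\le4m}\|\Xi_{\mathcal T}\|_{\rm op}^2\lesssim\sigma^2(d+m\ell).$$

The second term of $\Gamma$ is at most $2\nu\max_{\mathcal T}\|\Xi_{\mathcal T}\|_{\rm op}^2+2\omega^2/m$.

For the first term, $\Sigma=\sum_i\mathbb E\,e_i\otimes e_i$ is within $\omega^2/m$ of $\sigma^2I$. Rudelson's inequality [24] states that, for fixed vectors in dimension at most $nd$ and independent signs $\epsilon_i$,
$$\mathbb E\Big\|\sum_i\epsilon_ie_i\otimes e_i\Big\|_{\rm op}\lesssim\sqrt\ell\,\max_i\|e_i\|\,\Big\|\sum_ie_i\otimes e_i\Big\|_{\rm op}^{1/2}.$$
By symmetrization, $X=\mathbb E\|\sum_ie_i\otimes e_i-\Sigma\|_{\rm op}$ satisfies $X\lesssim\sqrt{\ell\mu(\|\Sigma\|_{\rm op}+X)}$. So $X\lesssim\sqrt{\ell\mu\|\Sigma\|_{\rm op}}+\ell\mu$, and $mX\lesssim\sigma^2m^2\nu+\ell J$. Altogether, $\mathbb E\Omega\lesssim\ell(\sigma^2m^2\nu+J)$. □

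The next lemma is the heat-kernel argument of [10].

**Lemma III.10:** If $s\ge2$, $\Lambda(s)>0$ and $\lambda_K\le\Lambda(s)/\log s$, then $\nu_K\le9/s$.

*Proof of Lemma III.10:* The vector $f=e^{-tL}\mathsf e_i$ is a probability vector. So $(f-1/s)_+$ has at most $s$ nonzero entries, and
$$\|f\|^2\le\|(f-1/s)_+\|^2+2/s\le\mathcal E(f)/\Lambda(s)+2/s.$$
Since $\frac{d}{dt}\|f\|^2=-2\mathcal E(f)$, we get $\|f\|^2\le2/s+e^{-2t\Lambda(s)}$. At $t=\log s/(2\Lambda(s))$, this gives $3/s\ge\|f\|^2\ge e^{-2t\lambda_K}\|u_i\|^2\ge\|u_i\|^2/e$. □

*Proof of Theorem III.8:* Let $\tilde W$ be a best rank-$k$ approximation of $\hat W$, and output $\tilde WU$. Since $\beta$ has rank at most $k$, we have $\|\tilde W-\beta\|^2\le2\langle\tilde W-\beta,\hat W-\beta\rangle$. Hence

$$\|\tilde W-\beta\|\le2\sqrt{2\min(k,K)}\,\|\Xi U^\top\|_{\rm op}+2\|\hat W-(\Theta+\Xi)U^\top\|.$$

We have $\mathbb E\|\Xi U^\top\|_{\rm op}^2\lesssim\sigma^2(d+K)$ and $D_K\ge d$. By Lemma III.9, the risk is at most a constant times

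$$\ell\,\big(\ell\sigma^2D_K+\sigma^2m^2\nu_K+B^2/\lambda_{K+1}\big). \tag{10}$$

The algorithm chooses $K$ to minimize (10) subject to $m\nu_K\le1/320$. To bound the minimum, we may assume that $\Pi(3000m)$ is finite. It is then attained at some $s<n$. Consider the largest $K$ that does not exceed the minimizer of $R_k$ and satisfies $\lambda_K\le\Lambda(s)/\log s$. By Lemma III.10, this $K$ is allowed and $\nu_K\le9/s$. Also $B^2/\lambda_{K+1}\le R_k+\ell B^2/\Lambda(s)$. This proves the upper bound.

The lower bounds $R_k$ and $B^2/\Lambda(2m)$ were proved above for this model. For any integer $s$, rescale a minimizer $f$ for $\Lambda(s)$ so that
$$\|f\|^2=\min\{\sigma^2m^2/s,\ B^2/\Lambda(s)\}.$$
Then $\mathcal E(f)\le B^2$ and $\|f\|_1\le\sigma m$. The Gaussian form of coupling (b) gives $\mathfrak R^{(k)}\ge\|f\|^2/8$.

Take the least $s\ge2m$ with $B^2/\Lambda(s)\ge\sigma^2m^2/s$. If $s=2m$, then $\Pi(2m)\le2B^2/\Lambda(2m)$. Otherwise, $\Pi(2m)\le2\sigma^2m^2/(s-1)\le4\|f\|^2$. □

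*General losses:* Now let $\theta_i$ minimize a 1-smooth, $\kappa^{-1}$-strongly convex loss $\mathcal L_i$. Each client can draw $N$ fresh unbiased stochastic gradients, independently of the other clients, with covariance at most $\sigma^2I$. The adversary replaces $m$ messages in every round.

**Theorem III.11:** Let $s=256\kappa^2m$. Suppose $\Lambda(s)>0$ and $256\kappa^2\lambda_K\le\Lambda(s)$. For every $T\le N/2$, a polynomial-time protocol with $T$ rounds achieves

$$\mathbb E\|\hat\Theta-\Theta\|^2\lesssim\kappa^3\frac{\sigma^2(dK+m)}N+\kappa^2\frac{B^2}{\lambda_{K+1}}+e^{-T/\kappa}\|\Theta\|^2.$$

Conversely, the lower bound of Theorem III.1 holds with $\sigma^2/N$ in place of $\sigma^2$.

*Proof of Theorem III.11:* Put $\alpha=1-1/(2\kappa)$ and $N_j=\lceil N\alpha^{T-j}/(4\kappa)\rceil$, so that $\sum_{j=1}^TN_j\le N$. Start from $c=0$. In round $j$, client $i$ returns the average $g_i$ of $N_j$ gradients at $cu_i$. The server solves (3) for $z_i=-g_iu_i^\top$ and moves to $c+\bar z$. The final output is $cU$.

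Let $z^\circ$ denote these vectors before the attack, and let $e$ be their centered part. By (3) and Property III.1,
$$\Big\|\bar z-\sum_iz_i^\circ\Big\|\le\psi+\sqrt2\,\Phi(z^\circ)\le4\Phi(z^\circ).$$

Put $x_i=\|hu_i\|$ and $q=\|h\|/\sqrt s$. At most $s$ entries of $x$ exceed $q$, and $\mathcal E(x)\le\lambda_K\|h\|^2$. For feasible $t$, it follows that

$$\Big(\sum_it_i^2x_i^2\Big)^{1/2}\le\sqrt m\,q+\|(x-q)_+\|\le\frac{\|h\|}{8\kappa}.$$

Smoothness and (6) now give $\Phi(z^\circ)\le\|h\|/(8\kappa)+\omega+\Phi(e)$. A gradient step contracts:
$$\|\theta_i-cu_i+\nabla\mathcal L_i(cu_i)\|\le(1-1/\kappa)\|\theta_i-cu_i\|.$$
Since $h=\sum_i(\theta_i-cu_i)u_i^\top$, the new error satisfies

$$\|h^+\|\le\alpha\|h\|+5\omega+4\phi.$$

Conditionally on the past, Lemma III.2 gives $\mathbb E\phi^2\lesssim\sigma^2(dK+m)/N_j$. Unroll the recursion in $L^2$, using $\sum_j\alpha^{T-j}\le2\kappa$ and $\sum_j\alpha^{(T-j)/2}\le4\kappa$. This proves the upper bound.

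For the converse, take $\mathcal L_i(\theta)=\|\theta-\theta_i\|^2/2$, so that gradients amount to $N$ samples with mean $\theta_i$. Gaussian samples reduce to their average. In coupling (b), applied to each sample, the two datasets of client $i$ differ with probability at most $Nf_i^2/\sigma^2$. The earlier proof therefore applies. □

We close the analysis with three remarks. ❶ The silent-client model of [1] needs two corrections: the number of silent clients doubles, and each attacker adds one scalar parameter. In Theorem III.7, the second correction is the replacement of $d$ by $d+m$. ❷ Robustness and accuracy depend on different features of the graph. Accuracy depends on the eigenvalues $\lambda_K$, and robustness depends on the profile $\Lambda$. ❸ A low-rank hypernetwork lowers the attack-free term from $R_d$ to $R_k$, while the attack term $\Pi$ depends on neither $k$ nor $d$.

## IV. Case Studies

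Table I evaluates the attack terms of Theorem III.1 from the standard Dirichlet eigenvalue estimates for each family. In every row $\Lambda(3m)$ and $\Lambda(2m)$ have the same order, so our two bounds match. The first and last rows are the two extremes discussed in [1].

**TABLE I.** Cost of $m\le n/8$ attackers, with unit edge weights

| Graph | Order of $\Lambda(2m)$ | Order of the attack terms |
|---|---|---|
| Clique | $n$ | $\sigma^2m+B^2/n$ |
| Bounded-degree expander | $1$ | $\sigma^2m+B^2$ |
| Square two-dimensional torus | $1/m$ | $\sigma^2m+B^2m$ |
| Cycle | $1/m^2$ | $\sigma^2m+B^2m^2$ |
| Empty graph | $0$ | $\infty$ |

*Limitations:* The graph is trusted, and $B$, $\sigma$ and $m$ are known. On graphs where $\Lambda$ drops abruptly just above $2m$, the slack $\eta$ leaves a gap between our bounds. Theorem III.8 loses logarithms and a large constant in the argument of $\Pi$. Theorem III.11 loses powers of $\kappa$ and treats $K$ as a tuning parameter. We do not cover nonconvex local models, and we report no experiments.

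## V. Concluding Remarks

We determined how much protection a client relation graph can give against arbitrary poisoning. On every graph, $m$ attackers cost about as much as $2m$ silent clients and $m$ additional scalar parameters, however large the models are. This holds for the whole federation and for each client, including clients that never train. The optimal rates are attainable in polynomial time, and they require no extra communication.
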